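# Worst-case p-values and critical values of the deviance in logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deviance of a logistic model with $d$ regressors and $n$ observations when nothing is assumed about the design. Under the empty model (fair coin responses) we find the supremum over designs of $\mathbf E e^{\theta D/2}$ exactly, for all $n$, $d$ and $0\le\theta\le\theta_0$. Here $\theta_0>0$ is an absolute constant which we do not compute. It follows that the worst-case p-value of the deviance $2m\log 2$ equals Cover's probability of separating $m$ points up to a factor $4\sqrt d$ when $2d\le m\le(2+c_0)d$, with $c_0>0$ absolute. A second bound gives the factor $12^dm$ for all $m\ge2d$. For an arbitrary true parameter and $1/4\le d/n\le1/2$, the worst-case critical value is $2nH\big((1-\sqrt{1-2d/n})/2\big)+o(n)$, where $H$ is the binary entropy, and polynomial regression attains it. As a byproduct we find the threshold scaling above which chi square p-values against the empty model are valid, at a fixed level, for all designs of large dimension.

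**Keywords:** logistic regression, deviance, p-values, model selection, least favourable designs

## 1 Introduction

Tests and selection rules for logistic models usually refer the deviance to a chi square distribution. Mielniczuk and Teisseyre [7] select the model whose deviance from the empty model has the smallest scaled chi square p-value (see [9] for linear models). They prove consistency for a fixed number of regressors and a regular design, while their motivation is a large number of regressors.

In that situation the chi square p-value can be very misleading. If 100 points in general position in $\mathbf R^{50}$ are labelled by a fair coin, then with probability $1/2$ the labels are separable, and the chi square p-value is then below $10^{-8}$. We ask which p-values and critical values are correct when the design is arbitrary.

The closest earlier work is by Chardon, Pathak and Zhivotovskiy [2]. They bound the $(1-\alpha)$-quantile of the log-likelihood ratio by $\log\sum_{i\le d}\binom ni+\log(1/\alpha)$. For $d\ge3$ they show, using polynomial designs, that this has the worst-case order over designs and parameters, up to absolute constants. Exact high-dimensional limits are known for Gaussian designs [11]. For the score statistic under random signs, a design-free comparison with the chi square law is due to Pinelis [8].

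We identify the worst case in two settings. Under the empty model, the exponential moments of small positive order are maximized by a truncated negative binomial law, for every $n$ and $d$ (Theorem 1). This is the law behind Cover's separability formula [3]. We obtain the exact exponential rate of the worst-case p-value in a range of deviances of length proportional to $d$. Under an arbitrary true model, we find the exact first-order critical value when $1/4\le d/n\le1/2$ (Theorem 2).

The proofs replace the likelihood by a randomly perturbed linear program and apply reflections to its vertices. Bounding entropy by random perturbations is an idea from [1], where the perturbations are logistic, and from [5]. The uniqueness property behind Proposition 3(a) is that of unique sink orientations [12]. Passing to the opposite cell at a vertex is a device from upper bound theorems for arrangements (cf. [13]).

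Section 2 introduces the model and the perturbed fit. Section 3 contains the auxiliary and main results, and Section 4 the least favourable designs. The more technical proofs are in the Appendix.

## 2 Logistic regression model and worst-case p-values

### 2.1 Logistic regression model

Let $y_1,\dots,y_n$ be independent binary responses with $\Pr(y_i=1)=\pi_i\in(0,1)$. Put $\varepsilon_i=2y_i-1$, let $P_i$ be the mass function of $\varepsilon_i$, and let $P(\varepsilon)=\prod_iP_i(\varepsilon_i)$. We write
$$\sigma(u)=\frac1{1+e^{-u}},\qquad \ell(u)=-\log\sigma(u),\qquad H(p)=-p\log p-(1-p)\log(1-p).$$
A model $j$ with $d\ge1$ regressors is given by a deterministic matrix $\mathbf X$ with rows $\mathbf x_1',\dots,\mathbf x_n'$, where $\mathbf x_i\in\mathbf R^d$. Its maximal log-likelihood is
$$\hat l=\sup_{\beta\in\mathbf R^d}\sum_{i=1}^n\log\sigma(\varepsilon_i\mathbf x_i'\beta).$$
The matrix may have any rank, and the supremum need not be attained.

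In the *empty model* all $\pi_i$ equal $1/2$. Probabilities and expectations under it carry the subscript $0$. The deviance from the empty model and the log-likelihood ratio at the true distribution are
$$D=2(\hat l+n\log2),\qquad \Lambda=\hat l-\log P(\varepsilon).$$
If the data follow a submodel $t$ of $j$, the deviance $D_{tj}$ of $j$ from $t$ satisfies $D_{tj}\le2\Lambda$.

### 2.2 P-values

Let $p(x|d)=\Pr(\chi^2_d\ge x)$. The minimal p-value criterion of [7] compares models through $e^{ad}p(D|d)$, where $a\ge0$ is a scaling constant that may depend on $n$. We define the worst-case p-value and critical value by
$$p^*(x|d)=\sup_{n,\mathbf X}\Pr\nolimits_0(D\ge x),\qquad q^*(\alpha|d)=\inf\{x:p^*(x|d)\le\alpha\}.$$

Let $N$ be the number of tosses of a fair coin needed to obtain $d$ heads. Then $\mathbf Es^N=(s/(2-s))^d$ for $0<s<2$, and
$$Q(m,d):=\Pr(N\ge m)=2^{1-m}\sum_{i=0}^{d-1}\binom{m-1}{i}.$$
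By Cover's theorem [3], $Q(m,d)$ is the probability that $m$ vectors in general position in $\mathbf R^d$, with fair coin labels, are strictly separated by a hyperplane through the origin.

### 2.3 A randomly perturbed fit

Let $g_1,\dots,g_n$ be independent of each other and of $\varepsilon$, with a common distribution function $F$ having a positive even density. Define
$$S=\min_{\beta\in\mathbf R^d}\sum_{i=1}^n\big(\varepsilon_i(g_i-\mathbf x_i'\beta)\big)_+ .$$
A *pattern* $\omega=(B,U,s)$ consists of disjoint sets $B,U\subset\{1,\dots,n\}$ with $|B|=d$ and $U\neq\emptyset$, and signs $s_i$ for $i\in B\cup U$, such that
$$\sum_{i\in U}s_i\mathbf x_i+\sum_{i\in B}q_is_i\mathbf x_i=0\quad\text{for some }q_i\in(0,1).\tag{1}$$
Reversing all signs gives another pattern, denoted by $-\omega$.

When the rows in $B$ are linearly independent, let $\beta_B$ solve $\mathbf x_i'\beta=g_i$ for $i\in B$, and put $e_i=g_i-\mathbf x_i'\beta_B$. Let $E_\omega$ be the event that $s_ie_i>0$ for all $i\in U$. We call $\omega$ *active* if $E_\omega$ occurs, $\varepsilon_i=s_i$ on $B\cup U$, and $\varepsilon_ie_i<0$ for all other $i$. Finally, put
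$$u_i=s_i\mathbf x_i'\beta_B\quad(i\in U),\qquad T=\sum_{i\in U}u_i .$$

## 3 Worst-case behaviour of the deviance

The following condition is used only inside the proofs.

**(G)** All square minors of $\mathbf X$ are nonzero. Moreover, if $|B|=d$ and $U\ne\emptyset$ is disjoint from $B$, then no coordinate of any sum $\sum_{i\in U}\pm\mathbf x_i$ in the basis $(\mathbf x_i)_{i\in B}$ belongs to $\{-1,0,1\}$.

**Remark 1.** Designs satisfying (G) are dense. For fixed $\varepsilon$, a supremum over $\beta$ of continuous functions of $\mathbf X$ is lower semicontinuous in $\mathbf X$, and $\varepsilon$ takes finitely many values. Keep the law of $\varepsilon$ fixed. Then upper bounds on the mean of such a supremum, or on the probability that it strictly exceeds a level, extend from (G) to all designs.

**Lemma 1.** *Assume $n>d$ and (G). With probability one:*

(i) *for every set $A$ with $|A|>d$, exactly one event $E_\omega$ with $B\cup U=A$ occurs;*

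(ii) *if $S=0$, no pattern is active. If $S>0$, exactly one pattern is active, and $S=\sum_{i\in U}|e_i|$.*

When no pattern is specified, $U$ and $T$ refer to the active one, with $U=\emptyset$ and $T=0$ if $S=0$.

**Lemma 2.** *Let $L$ have distribution function $\sigma$.*

(i) *$\mathbf E(L-u)_+=\ell(u)$. The conditional law of $L-u$ given $L>u$ is the law of $\ell(L+\log\sigma(u))$.*

(ii) *The function $\mu(u)=\mathbf E(L-u\,|\,L>u)=(1+e^u)\ell(u)$ satisfies $\mu''>0$, $\mu'(0)=\log2-1$ and $\mu(u)\ge5/4-u/2$.*

(iii) *If $h$ is 1-Lipschitz and $|\tau|\le1/2$, then $\mathbf E\exp\{\tau(h(L)-\mathbf Eh(L))\}\le e^{4\tau^2}$.*

For $L$ with a general distribution function $F$ as in Section 2.3, and for $\lambda>0$, define
$$G(u)=\mathbf Ee^{-\lambda(L-u)_+},\qquad M(u)=\mathbf E\big(e^{-\lambda(L-u)}\,|\,L>u\big),\qquad z=M(0).$$
Note that $G(0)=(1+z)/2$. We need the following condition on $(F,\lambda)$.

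**(R)** For some $c\in[0,1]$ and all $u$, $\;M(u)\le z\,[F(u)/F(-u)]^c$.

**Proposition 1.** *Under (R), for every $n$, $d$ and $\mathbf X$,*
$$\mathbf E_0\sup_\beta\prod_{i=1}^n\frac{G(\varepsilon_i\mathbf x_i'\beta)}{G(0)}\le\mathbf E\,G(0)^{-\min(N,n)}\le z^{-d}.$$

The next result connects $G$ with the logistic likelihood.

**Proposition 2.** *Consider pairs $(F,\lambda)$ satisfying (R) and random variables $W$ such that*
$$\mathbf E\,G(Wu)/G(0)\ge(2\sigma(u))^\theta\quad\text{for all }u\in\mathbf R.\tag{2}$$

(i) *There is $\theta_0>0$ such that for every $\theta\in(0,\theta_0]$ they exist with $G(0)=2^{-\theta}$.*

(ii) *For every $\theta\in(0,1)$ they exist with $z\ge(1-\theta)/6$.*

For responses that are not fair coins we use a second reflection.

**Proposition 3.** *Assume $n>d$, (G) and $F=\sigma$. There is a sign vector $\varepsilon^*$, depending on $(\varepsilon,g)$ and differing from $\varepsilon$ in at most $d+|U|$ coordinates, such that*

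(a) *$\mathbf E\big[\prod_iK_i(\varepsilon_i|\varepsilon_i^*)/P(\varepsilon)\big]\le2d+2$ for all Markov kernels $K_i$ on $\{-1,1\}$;*

(b) *$\mathbf E\big[e^TR(\varepsilon^*)/P(\varepsilon)\big]\le2d+2$ for every probability mass function $R$ on $\{-1,1\}^n$.*

We now state the main results. They impose no condition on the design.

**Theorem 1.** (i) *There is an absolute constant $\theta_0>0$ such that for all $n$, $d$ and $0\le\theta\le\theta_0$,*
$$\sup_{\mathbf X}\mathbf E_0\,e^{\theta D/2}=\mathbf E\,2^{\theta\min(N,n)}.$$
*In particular, the supremum over $n$ and $\mathbf X$ equals $(2^{1-\theta}-1)^{-d}$.*

(ii) *For all $n$, $d$, $\mathbf X$ and $0\le\theta<1$, $\;\mathbf E_0\,e^{\theta D/2}\le(6/(1-\theta))^d$.*

**Corollary 1.** (i) *For $x\ge2d$, $\;p^*(x|d)\le(3ex/d)^de^{-x/2}$.*

(ii) *There is an absolute constant $c_0>0$ such that for integers $m\ge2d$,*
$$1\le\frac{p^*(2m\log2\,|\,d)}{Q(m,d)}\le\begin{cases}4\sqrt d&\text{if }m\le(2+c_0)d,\\ 12^dm&\text{in all cases.}\end{cases}$$

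(iii) *Let $d\to\infty$. For fixed $\alpha\in(0,1)$, $\;q^*(\alpha|d)=4d\log2+O(\sqrt d)$. If $\alpha\to0$ and $\log(1/\alpha)=o(d)$, then*
$$q^*(\alpha|d)=4\log2\,\Big[d+(1+o(1))\sqrt{d\log(1/\alpha)}\Big].$$

**Corollary 2.** *Let $a^*=[4\log2-1-\log(4\log2)]/2=0.376\ldots$, and fix $a\ge0$ and $\alpha\in(0,1)$. As $d\to\infty$,*
$$\sup_{n,\mathbf X}\Pr\nolimits_0\big(e^{ad}p(D|d)\le\alpha\big)\to\begin{cases}0&\text{if }a>a^*,\\1&\text{if }a<a^*.\end{cases}$$

**Remark 2.** For fixed $d$ and $x\to\infty$, $p(x|d)$ has order $x^{d/2-1}e^{-x/2}$. By Corollary 1, the order of $p^*(x|d)$ lies between $x^{d-1}e^{-x/2}$ and $x^de^{-x/2}$. Thus in $-2\log p^*$ the term proportional to $d$ is $2d\log x$ rather than $d\log x$. When $D$ has order $n$, this corresponds to the scaling $a=\frac12\log n$, which was chosen in [7] on the basis of simulations.

For $0<\kappa\le1/2$ put
$$\Psi(\kappa)=H\Big(\frac{1-\sqrt{1-2\kappa}}2\Big).$$

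**Theorem 2.** *Let $1/4\le d/n\le1/2$.*

(i) *There is an absolute constant $C$ such that for every design, all $\pi_1,\dots,\pi_n\in(0,1)$ and $0<x\le n$,*
$$\Pr\big(\Lambda>n\Psi(d/n)+C\sqrt{nx}\big)\le10\,d\,e^{-x}.$$

(ii) *Let $j$ be polynomial regression of degree $d-1$ at distinct points, and let the true model $t$ contain only a suitably chosen intercept. Then $D_{tj}=2n\Psi(d/n)+o_P(n)$ as $n\to\infty$.*

Hence, in this range and at any fixed level, the smallest critical value valid for all designs, true submodels and parameters is $2n\Psi(d/n)+o(n)$. This holds both for $D_{tj}$ and for $2\Lambda$.

We give the main steps here. The lower bounds are proved in Section 4.

**Proof of Proposition 1.** If $n\le d$, the first inequality follows from $G\le1$. Otherwise we may assume (G), by Remark 1. Given $\varepsilon$, the variables $\varepsilon_ig_i$ are independent with law $F$. Therefore
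$$\sup_\beta\prod_iG(\varepsilon_i\mathbf x_i'\beta)\le\mathbf E(e^{-\lambda S}\,|\,\varepsilon).\tag{3}$$
On $E_\omega$, almost surely exactly one of the $2^n$ sign vectors makes $\omega$ active. Using Lemma 1(ii) and conditioning on $(g_i)_{i\in B}$, we get
$$\mathbf E_0(e^{-\lambda S};S>0)=2^{-n}\sum_\omega\mathbf E\prod_{i\in U}M(u_i)F(-u_i).$$
The vector $(u_i)_{i\in U}$ is linear in $(g_i)_{i\in B}$, so its law is symmetric. Hence
$$\mathbf E\prod_{U}F(u_i)=\mathbf E\prod_UF(-u_i)=\Pr(E_\omega).$$
By (R) and Hölder's inequality, the term of $\omega$ is at most
$$z^{|U|}\,\mathbf E\Big[\prod_UF(-u_i)^{1-c}\prod_UF(u_i)^c\Big]\le z^{|U|}\Pr(E_\omega).$$
Lemma 1(i) now gives $\mathbf E_0(e^{-\lambda S};S>0)\le2^{-n}\sum_{|A|>d}z^{|A|-d}$.

Let $Z$ be the number of heads in $n$ fair tosses. The same counting gives $\Pr_0(S>0)=2^{-n}\sum_\omega\Pr(E_\omega)=\Pr(Z>d)$. Thus
$$\mathbf E_0e^{-\lambda S}\le\mathbf Ez^{(Z-d)_+}=\mathbf E\Big(\frac{1+z}2\Big)^{(n-N)_+},$$
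because $(Z-d)_+$ counts the heads after toss $N$. Combine this with (3) and divide by $G(0)^n$. The second inequality follows from $\mathbf Es^N=z^{-d}$ for $s=2/(1+z)$. □

**Proof of Theorem 1 (upper bounds).** The case $\theta=0$ is trivial. Otherwise let $W_1,\dots,W_n$ be independent copies of $W$ from Proposition 2. By (2),
$$e^{\theta D/2}=\sup_\beta\prod_i\big(2\sigma(\varepsilon_i\mathbf x_i'\beta)\big)^\theta\le\mathbf E_W\sup_\beta\prod_i\frac{G(\varepsilon_iW_i\mathbf x_i'\beta)}{G(0)}.$$
Apply Proposition 1 to the design with rows $W_i\mathbf x_i'$. The two parts of Proposition 2 give the two bounds. □

**Proof of Corollary 1.** Part (i) is Markov's inequality with $\theta=1-2d/x$ in Theorem 1(ii).

Next let $2d\le m\le(2+c_0)d$ and define $\theta$ by $2^\theta=2(1-d/m)$. Choose $c_0\le1$ so small that this forces $\theta\le\theta_0$. Theorem 1(i) and Markov's inequality yield
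$$p^*(2m\log2\,|\,d)\le2^{-m}e^{mH(d/m)}\le\exp\{-(m-2d)^2/(2m)\}.\tag{4}$$
The last term of the sum defining $Q$ shows that $Q(m,d)\ge2^{-m}(2d/m)\binom md$. The first upper bound in (ii) follows from (4) and the inequality $\binom md\ge e^{mH(d/m)}/\sqrt{8d(1-d/m)}$ ([6], Chapter 10). The second follows from (i), $\binom md\ge(m/d)^d$ and $6e\log2<12$. Section 4 shows that $p^*(2m\log2|d)\ge Q(m,d)$ for every $m\ge1$.

The upper bounds in (iii) follow from (4). For the lower bounds, note that $Q(m,d)$ is a binomial tail. For fixed $\alpha$ use the central limit theorem. For $\alpha\to0$ use Cramér's estimate $\log Q(m,d)\sim-(m-2d)^2/(4d)$, valid when $\sqrt d\ll m-2d\ll d$ ([4], Section XVI.7). □

**Proof of Corollary 2.** For $b\ge1$ we have $-d^{-1}\log p(bd|d)\to(b-1-\log b)/2$. So the event in question is $\{D\ge x_d\}$, where $x_d/d$ tends to the root $b\ge1$ of $b-1-\log b=2a$. This root is above $4\log2$ when $a>a^*$ and below it when $a<a^*$. Apply Corollary 1(iii) at arbitrary fixed levels. □

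**Proof of Theorem 2(i).** Assume (G) and take $F=\sigma$. Put $v=\sqrt{1-2d/n}$ and $\gamma=\operatorname{artanh}(v)/v$, with $\gamma=1$ if $v=0$. Since $v\le1/\sqrt2$,
$$\gamma\le\sqrt2\log(1+\sqrt2)<5/4.\tag{5}$$
Let $v_i=1-2\pi_i$. For $a,b\in\{-1,1\}$ define
$$R_i(b)=\frac{\exp\{-2\gamma P_i(-b)\}}{2e^{-\gamma}\cosh(\gamma v_i)},\qquad \xi_i(a,b)=-\tfrac12\log P_i(a)-\tfrac12\log R_i(b)-\gamma\mathbf 1\{a\ne b\}.$$
Then $R=\prod_iR_i$ is a probability mass function. For either fixed value of $b$,
$$\mathbf E\,\xi_i(\varepsilon_i,b)=\tfrac12\Theta(v_i),\qquad\Theta(w)=H\Big(\frac{1-w}2\Big)+\log(2\cosh\gamma w)-\gamma .$$
The function $\Theta$ is even. Its derivative $\gamma\tanh(\gamma w)-\operatorname{artanh}w$ is concave on $[0,1)$ and vanishes at $0$ and $v$. If $v=0$, it is nonpositive there. Hence $\Theta$ is maximal at $v$. Since $\log(2\cosh\gamma v)=H((1-v)/2)+\gamma v^2$,
$$\mathbf E\,\xi_i(\varepsilon_i,b)\le\tfrac12\Theta(v)=\Psi(d/n)-\gamma d/n .$$

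Let $0\le\tau\le1/2$. Up to an additive constant, $\xi_i(\varepsilon_i,b)$ is a variable $\zeta$ with $\mathbf Ee^{|\zeta|}\le\sqrt2e^{5/4}$. Its centred moment generating function at $\tau$ is therefore at most $e^{C_1\tau^2}$, with $C_1$ absolute. Proposition 3(a), with $K_i(a|b)$ proportional to $P_i(a)e^{\tau\xi_i(a,b)}$, gives
$$\mathbf E\exp\Big\{\tau\Big[\sum_i\xi_i(\varepsilon_i,\varepsilon_i^*)+\gamma d-n\Psi(d/n)\Big]\Big\}\le(2d+2)e^{C_1n\tau^2}.\tag{6}$$

We also have
$$\mathbf Ee^{\tau(S+\hat l)}\le e^{4n\tau^2},\qquad\mathbf E\exp\Big\{\tau\Big[\sum_{i\in U}\mu(u_i)-S\Big]\Big\}\le e^{4n\tau^2}.\tag{7}$$
For the first bound, condition on $\varepsilon$ and bound $S$ by its objective at a fixed $\beta$. Then apply Lemma 2(i),(iii) and take the infimum over $\beta$. For the second, condition on $\varepsilon$, the active pattern and $(g_i)_{i\in B}$. The variables $|e_i|$, $i\in U$, are then independent and distributed as $L-u_i$ given $L>u_i$. As $\ell$ is 1-Lipschitz, Lemma 2(i),(iii) applies again.

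Take $\tau=\frac12\sqrt{x/n}$ and apply Markov's inequality to (6), (7) and Proposition 3(b). Outside an event of probability at most $(4d+6)e^{-x}\le 10de^{-x}$,
$$\hat l\le-\sum_U\mu(u_i)+8\sqrt{nx},\qquad T\le\log\frac{P(\varepsilon)}{R(\varepsilon^*)}+x,$$
$$\sum_i\xi_i(\varepsilon_i,\varepsilon_i^*)+\gamma d\le n\Psi(d/n)+(2+C_1/2)\sqrt{nx}.$$
By Lemma 2(ii) and (5),
$$\sum_U\mu(u_i)\ge\gamma|U|-T/2\ge\gamma\,\#\{i:\varepsilon_i\ne\varepsilon_i^*\}-\gamma d-T/2 .$$
Consequently
$$\Lambda=\hat l-\log P(\varepsilon)\le\sum_i\xi_i(\varepsilon_i,\varepsilon_i^*)+\gamma d+8\sqrt{nx}+x/2 .$$
Since $x\le\sqrt{nx}$, the claim follows. □

## 4 Least favourable designs

**Rows in general position.** For $m$ such rows, strict separation gives $\hat l=0$ and $D=2m\log2$. Cover's theorem yields $p^*(2m\log2|d)\ge Q(m,d)$.

**Rows of rapidly decreasing size.** Let $\mathbf v_1,\dots,\mathbf v_n$ be in general position and put $\mathbf x_i=\delta^i\mathbf v_i$. Let $k\le n$ be the largest index such that the first $k$ labelled vectors are strictly separable, say by $\mathbf b$. By Cover's theorem, under the empty model $k$ has the law of $\min(N,n)$.

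Take $\beta=\delta^{-k-1/2}\mathbf b$ and let $\delta\downarrow0$. Then $\varepsilon_i\mathbf x_i'\beta$ tends to $+\infty$ for $i\le k$ and to $0$ for $i>k$. Hence $\liminf D\ge2k\log2$, which proves the lower bound in Theorem 1(i).

**Polynomial regression.** We use the design of [2] with a different intercept. Choose the common success probability $\pi\le1/2$ so that $2\pi(1-\pi)=d/n-n^{-1/3}$, and order the design points along the line. The number of sign changes in $\varepsilon$ has mean at most $d-n^{2/3}$ and variance at most $n$.

With probability tending to one, there are at most $d-1$ sign changes, and a polynomial of degree at most $d-1$ strictly separates the labels. On this event $\hat l=0$ and $D_{tj}=2nH(\bar y)$, where $\bar y$ is the mean response. Since $H(\bar y)=\Psi(d/n)+o_P(1)$, Theorem 2(ii) follows.

| $d/n$ | $1/4$ | $1/3$ | $1/2$ |
|---|---|---|---|
| chi square approximation | 1 | 1 | 1 |
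| worst case, empty model | 2.77 | 2.77 | 2.77 |
| worst case, any true model | 3.33 | 3.09 | 2.77 |
| upper bound $2\log\sum_{i\le d}\binom ni$ of [2] | 4.50 | 3.82 | 2.77 |

Table 1: Limiting critical values of the deviance, divided by $d$.

The results have two limitations. First, $\theta_0$ comes from a compactness argument and may be very small, and we do not know whether Theorem 1(i) holds for all $\theta<1$. Second, the polynomial lower bound holds for every limiting ratio $d/n$ in $(0,1/2]$, but our matching upper bound relies on (5). We do not know whether $\Psi$ describes the worst case for all smaller ratios.

## Appendix

**Proof of Lemma 1.** Almost surely, for every $B$ all residuals $e_i$ with $i\notin B$ are nonzero. By linear programming duality,
$$S=\max\Big\{\sum_iq_i\varepsilon_ig_i:\ q\in[0,1]^n,\ \sum_iq_i\varepsilon_i\mathbf x_i=0\Big\}.$$
Almost surely distinct vertices have distinct values. So exactly one vertex is optimal, and it is nonzero if and only if $S>0$.

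For a nonzero vertex let $B_0=\{i:0<q_i<1\}$ and $U=\{i:q_i=1\}$. The rows in $B_0$ are linearly independent, and hence $U\ne\emptyset$. Suppose $|B_0|<d$. Extend $B_0$ to a set $B$ of size $d$ omitting some element of $U$. The coordinates of $\sum_{U\setminus B}\varepsilon_i\mathbf x_i$ indexed by $B\setminus B_0$ then lie in $\{-1,0,1\}$, contradicting (G).

Thus the nonzero vertices correspond exactly to the patterns whose signs agree with $\varepsilon$. By complementary slackness, such a vertex is optimal if and only if, for some $\beta$, the quantities $\varepsilon_i(g_i-\mathbf x_i'\beta)$ vanish on $B$, are nonnegative on $U$, and are nonpositive elsewhere. This says that the pattern is active, and then $\beta_B$ is a minimizer. Part (ii) follows.

For (i), maximize $\sum_Ar_ig_i$ over $\{r\in[-1,1]^A:\sum_Ar_i\mathbf x_i=0\}$. By the same argument, a vertex has exactly $d$ coordinates in $(-1,1)$, and by (G) they are nonzero. So the vertices are the patterns with $B\cup U=A$, and $E_\omega$ is almost surely the event that $\omega$ is optimal. □

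**Proof of Lemma 2.** (i) We have $\mathbf E(L-u)_+=\int_u^\infty\sigma(-w)\,dw=\ell(u)$. Given $L>u$, the variable $V=\sigma(-L)/\sigma(-u)$ is uniform on $(0,1)$, and
$$e^{-(L-u)}=\frac{V\sigma(u)}{1-V+V\sigma(u)}=\sigma\Big(\log\frac V{1-V}+\log\sigma(u)\Big).$$

(ii) We have $\mu'(u)=e^u\ell(u)-1=\int_0^1(1+we^{-u})^{-1}dw-1$, so $\mu''>0$. The convex function $\mu(u)+u/2$ has derivative $(\log4)/3-1/2<0$ at $-\log3$. At $-\log2$ its derivative is $(\log3-1)/2\in(0,0.05)$ and its value is $(3\log3-\log2)/2>1.3$. Its minimum is therefore at least $1.3-0.05\log(3/2)>5/4$.

(iii) Let $L'$ be an independent copy of $L$. By symmetrization, the left side is at most $\mathbf E\cosh(\tau(L-L'))=(\pi\tau/\sin\pi\tau)^2$. The ratio $\tau^{-2}\log(\pi\tau/\sin\pi\tau)$ increases with $|\tau|$ and equals $4\log(\pi/2)<2$ at $\tau=1/2$. □

**Proof of Proposition 2(i).** We use the following observation several times.

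$(*)$ Let $\Delta(\lambda,u)$ be smooth, with $\Delta(\lambda,0)=\partial_u\Delta(\lambda,0)=0$. Then $\Delta/u^2$ extends continuously to $u=0$. If this extension is positive on a compact interval for $\lambda=0$, it remains so for small $\lambda$.

*Step 1: the distribution $F$.* Let $X$ be standard logistic and let $F$ be the law of $L=\varphi(X)$, where
$$\varphi(x)=(1-\delta)x+4\delta\log2\,\tanh(x/2),\qquad0<\delta\le0.1 .$$
For $u=\varphi(x)$ we have $F(u)/F(-u)=e^x$. Put $\psi_\lambda(x)=-\lambda^{-1}\log M(\varphi(x))$. This extends smoothly in $(\lambda,x)$ to $|\lambda|<1/2$, with
$$\psi_0(x)=\mathbf E(\varphi(X)-\varphi(x)\,|\,X>x)=(1-\delta)\mu(x)+4\delta\log2\,\sigma(-x).$$
Let $k_\lambda=-\psi_\lambda'(0)$ and $\Delta_\lambda(x)=\psi_\lambda(x)-\psi_\lambda(0)+k_\lambda x$. Since $\mu''>0$, for some $c_1>0$,
$$\mu(x)-\mu(0)-\mu'(0)x\ge c_1\min(x^2,|x|).$$
Also $|\sigma(-x)-1/2+x/4|\le\min(x^2,|x|)$. Fix $\delta$ so small that $\Delta_0(x)\ge\frac12c_1\min(x^2,|x|)$.

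Since $k_0=(1-\delta)(1-\log2)+\delta\log2$, for small $\lambda>0$ we have $1/4<k_\lambda<1/2$. Moreover $\psi_\lambda(0)\le2\log2<2$ by Jensen's inequality. We check that $\Delta_\lambda\ge0$ for small $\lambda>0$.

- For $x\ge8$ this follows from $\psi_\lambda\ge0$.
- For $x\le-8$ use $\mathbf E(e^{-\lambda L}|L>u)\le\mathbf Ee^{-\lambda L}\le e^{\lambda}$. It gives $\psi_\lambda(x)\ge0.9|x|-1$, so $\Delta_\lambda(x)\ge0.4|x|-3>0$.
- On $[-8,8]$ use $(*)$.

The inequality $\Delta_\lambda\ge0$ is (R) with $c=\lambda k_\lambda$.

*Step 2: the variable $W$.* Let $\rho(u)=\mathbf E(L-u)_+$ and $p=F(-u)$. Direct integration gives
$$\rho(u)=(1-\delta)H(p)+4\delta\log2\,p(1-p)-pu .$$
For $0<|w|<1$,
$$\log2-H\Big(\frac{1+w}2\Big)=\sum_{k\ge1}\frac{w^{2k}}{2k(2k-1)}<w^2\log2 .$$
Thus $4\log2\,p(1-p)<H(p)$ for $u\ne0$. Since $H(p)-pu\le\ell(u)$, we obtain $\rho(u)<\ell(u)$ for $u\ne0$.

At zero, $\rho$ and $\ell$ have the same value and derivative, while $\rho''(0)=1/(4\varphi'(0))<1/4=\ell''(0)$. Both functions satisfy $h(-u)=h(u)+u$. Finally, $\rho(u)=O(e^{-u/(1-\delta)})$ as $u\to\infty$, so there is $R_0>0$ with
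$$2\rho((1-\delta/2)u)\le\ell(u)\qquad(u\ge R_0).\tag{8}$$
Let $W=1\pm\eta$ with equal probabilities, and put $\Xi_0(u)=\ell(u)-\mathbf E\rho(Wu)$. This function is even. By $(*)$, with parameter $\eta$, we can fix $\eta\in(0,\delta/4]$ such that $\Xi_0(u)/u^2>0$ on $[-R_0,R_0]$. By (8), the same holds on the whole line.

*Step 3: inequality (2).* The function $\rho_\lambda=-\lambda^{-1}\log G$ extends smoothly to $\lambda=0$, where it equals $\rho$. Define
$$\theta=\frac{\lambda\rho_\lambda(0)}{\log2},\qquad b=-\frac{\theta}{2\lambda\rho_\lambda'(0)},\qquad\Xi_\lambda(u)=\ell(u)+\theta^{-1}\log\mathbf E\,G(bWu).$$
Then $G(0)=2^{-\theta}$, $\theta/\lambda=1+O(\lambda)$ and $b=1+O(\lambda)$. In particular, $|\theta-\lambda b|\le C_2\lambda^2$ for some $C_2>0$ and all small $\lambda$. The function $\Xi_\lambda$ extends smoothly to $\Xi_0$, and $\Xi_\lambda(0)=\Xi_\lambda'(0)=0$. We show that $\Xi_\lambda\ge0$ for small $\lambda>0$.

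For such $\lambda$ we have $bW\ge1-\delta/2$ and $\lambda\le2\theta$. By (8), $\lambda\rho(bWu)\le\theta\ell(u)$ for $u\ge R_0$. Jensen's inequality gives $G\ge e^{-\lambda\rho}$. Hence, for $u\ge R_0$, we have $\Xi_\lambda(u)\ge0$ and
$$\mathbf E\,G(-bWu)\ge e^{-\theta\ell(u)}\,\mathbf Ee^{-\lambda bWu}=e^{-\theta\ell(-u)}e^{(\theta-\lambda b)u}\cosh(\lambda b\eta u).$$
Now $\log\cosh w\ge\min(w^2,w)/3$ for $w\ge0$, and $b\ge1/2$. The product of the last two factors is therefore at least one whenever $u\ge12C_2/\eta^2$ and $\lambda\le\eta/(6C_2)$.

Thus $\Xi_\lambda\ge0$ outside a compact interval that does not depend on $\lambda$. On that interval $(*)$ applies. This proves (2) with $bW$ in place of $W$. As $\lambda$ ranges over small positive values, $\theta$ covers an interval $(0,\theta_0]$. □

**Proof of Proposition 2(ii).** Take $F=\sigma$. By Lemma 2(i), $M(u)=h(\log\sigma(u))$, where
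$$h(a)=\int\sigma(w)^\lambda\sigma'(w-a)\,dw .$$
The function $h$ is increasing, and $h'\le h$ because $|\sigma''|\le\sigma'$. It is log-concave, being a convolution of log-concave functions [10]. So $\log M$ is concave, and its slope $c$ at zero lies in $[0,1/2]$. Hence $M(u)\le ze^{cu}$, which is (R).

Let $Y$ be exponential with rate $\lambda$, so that $G(u)=\mathbf E\sigma(u+Y)$. Put $w=\tanh(u/2)$, $V=\tanh(Y/2)$ and $\nu=\mathbf EV^2$. Then $\nu\le1/(2\lambda^2)$, and integration by parts gives $z=\mathbf EV=(1-\nu)/(2\lambda)$. From
$$2\sigma(u+Y)=\frac{(1+w)(1+V)}{1+wV}\ge(1+w)(1+V)(1-wV)$$
we get
$$G(u)/G(0)\ge1+(1-b)w-bw^2,\qquad b=\frac{z+\nu}{1+z}.$$
Choose $\lambda=5/(2(1-\theta))$. Then $\nu\le0.08(1-\theta)$ and $(1-\theta)/6\le z\le0.2(1-\theta)$, so
$$\frac b{1-b}=\frac{z+\nu}{1-\nu}\le\frac{0.28}{0.92}(1-\theta)\le(1-\log2)(1-\theta).$$
Let $W=1$ with probability $\theta/(1-b)\le1$, and $W=0$ otherwise. Then
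$$\mathbf E\,G(Wu)/G(0)\ge1+\theta w-(1-\log2)\theta(1-\theta)w^2 .$$
By Taylor's formula,
$$1+\theta w-(1+w)^\theta=\theta(1-\theta)w^2\int_0^1(1-s)(1+sw)^{\theta-2}ds .$$
The integral is at least $\int_0^1(1-s)(1+s)^{-2}ds=1-\log2$. Since $1+w=2\sigma(u)$, (2) follows. □

**Proof of Proposition 3.** Fix $g$ outside a null set. We divide the sign vectors into $2d+2$ classes, and attach to each $\varepsilon$ a point $\beta$ and multipliers $r\in\mathbf R^n$.

The first class consists of the vectors with $S>0$. Here $\beta=\beta_B$ for the active pattern, and $r_i$ is the coefficient of $\mathbf x_i$ in (1), with $r_i=0$ outside $B\cup U$.

If $S=0$, the polyhedron $\Pi_\varepsilon=\{\beta:\varepsilon_i(g_i-\mathbf x_i'\beta)\le0\text{ for all }i\}$ is nonempty. Let $k$ be the smallest integer for which it meets $V_k=\mathbf R^k\times\{0\}^{d-k}$. Only one vector has $k=0$. It forms a class, with $\beta=0$ and $r=0$.

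For $k\ge1$, the coordinate $\beta_k$ has a constant nonzero sign $s$ on $\Pi_\varepsilon\cap V_k$, and the pair $(k,s)$ defines the class. Let $\beta$ minimize $s\beta_k$ on this set. There are multipliers $r_i$ with $\varepsilon_ir_i\ge0$, supported on the set $B$ of tight constraints, such that
$$\text{the first }k\text{ coordinates of }\textstyle\sum_ir_i\mathbf x_i\text{ are }(0,\dots,0,s).\tag{9}$$
Almost surely at most $k$ constraints are tight at any point of $V_k$. Since the minors of $\mathbf X$ are nonzero, (9) requires at least $k$ nonzero multipliers. Thus $|B|=k$ and $r_i\neq0$ on $B$.

In every class put $e_i=g_i-\mathbf x_i'\beta$ and $A=\{i:r_i\ne0\}$. Define $\varepsilon^*$ by reversing the signs of $\varepsilon$ on $A$. Then $|A|\le d+|U|$, and
$$\varepsilon_i=\operatorname{sign}r_i\ \ (i\in A),\qquad\varepsilon_i=-\operatorname{sign}e_i\ \ (i\notin A).\tag{10}$$

(a) It suffices to show that the sum of $\prod_iK_i(\varepsilon_i|\varepsilon_i^*)$ over each class is at most one. This is clear for the class $k=0$. Every kernel on $\{-1,1\}$ is a mixture of deterministic ones, so we may assume that all $K_i$ are deterministic. Each $K_i$ then prescribes either the value of $\varepsilon_i$, or that $i\in A$, or that $i\notin A$. We show that at most one vector in a class obeys all the prescriptions.

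Each prescription implies $r_i\in\partial h_i(e_i)$ for a fixed convex function $h_i$.

- In the first class, $h_i(e)$ is $(\varepsilon_ie)_+$, $|e|$ or $0$, respectively.
- In a class $(k,s)$, $h_i$ is the convex indicator of $\{\varepsilon_ie\le0\}$, $\{0\}$ or $\mathbf R$, respectively.

Suppose two vectors obey the prescriptions, with data $(\beta,r)$ and $(\tilde\beta,\tilde r)$. By monotonicity of subdifferentials, every product $(r_i-\tilde r_i)(e_i-\tilde e_i)$ is nonnegative. By (1) or (9) their sum is zero, so they all vanish.

Let $i\in B$, so that $e_i=0$. If $\tilde e_i\ne0$, then $\tilde r_i\in\{-1,0,1\}$ in the first class and $\tilde r_i=0$ in the others. In either case $\tilde r_i\ne r_i$, a contradiction. Hence $\tilde e_i=0$ on $B$, and $\tilde\beta=\beta$. Outside $B$ we have $e_i\ne0$, so $\partial h_i(e_i)$ is a single point and $r_i=\tilde r_i$. Linear independence gives the same on $B$. By (10), the two vectors coincide.

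(b) In a class $(k,s)$, the point $\beta$ belongs to $\Pi_{\varepsilon^*}\cap V_k$. By (9), and since $\varepsilon_i^*r_i<0$ on $B$, it is the unique maximizer of $s\beta_k$ on that set. So $\varepsilon^*$ determines $\beta$, $B$ and $\varepsilon$. Thus $\sum R(\varepsilon^*)\le1$ over each of the $2d+1$ classes with $S=0$, and on these classes $T=0$.

The first class contributes
$$\sum_\omega\ \sum_{\varepsilon:\ \varepsilon=s\text{ on }B\cup U}R(\varepsilon^*)\;\mathbf E\Big[e^T\prod_{i\in U}\sigma(-u_i)\prod_{i\notin B\cup U}\sigma(\varepsilon_i\mathbf x_i'\beta_B)\Big].$$
Since $e^u\sigma(-u)=\sigma(u)$, the expectation is exactly the probability that $-\omega$ is active for the labels $\varepsilon^*$. The map $(\omega,\varepsilon)\mapsto(-\omega,\varepsilon^*)$ is a bijection. By Lemma 1(ii), the double sum is the probability that $S>0$ when the labels have law $R$. It is therefore at most one. □
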